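# Tight Mechanism-Agnostic Composition for Entropic Secrets Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random secret is often reused by several mechanisms, each certified only by the adversary's chance of success from its output alone. A recent work on black-box privatization asks whether tight composition for such an *entropic* secret is #P-hard, as it is for Differential Privacy. We show that, for guarantees stated as posterior success rates and an adaptive adversary, it is *PSPACE-complete*. This holds for identification with the prior given as a table over $N$ values, even if the prior is within a factor $1\pm2^{-N}$ of uniform. With two mechanisms the problem is already NP-complete.

These instances require exponentially fine precision, and for identification a factor $e/(e-1)$ is attainable in polynomial time. For a general inference criterion, given as a table, we rule out approximation as well. Unless P = NP, no polynomial-time composition bound is always within a factor $N^{1/4}$ of the optimum. This holds even for a uniform secret, a non-adaptive adversary, and $O(\log N)$ mechanisms that each give *zero* posterior advantage.

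**Keywords:** Adversarial Adaptive Composition, Secret Entropy, PAC Privacy, PSPACE-Completeness, Inapproximability

## 1 Introduction

A composition theorem turns guarantees for separate releases into a guarantee for all of them together. Since any slack is paid for in noise, one would like the best such theorem. For Differential Privacy (DP), its cost is understood. Randomized response is the worst case [7], adaptivity does not help the adversary, and the optimal bound is #P-complete to compute but can be approximated to arbitrary accuracy in polynomial time [10]. We study the corresponding question for a secret drawn from a known distribution.

### 1.1 Mechanism-Agnostic Composition

PAC Privacy [14] measures the risk to an entropic secret by the adversary's posterior success rate. The authors of [2] study its composition in two settings. In the *history-dependent* setting, the user recalibrates the noise along the realized transcript, and they obtain an asymptotically tight accounting. In the *mechanism-agnostic* setting, only a marginal guarantee for each release is known. There they give upper bounds through KL- and $\alpha$-divergence, and ask whether the hardness of tight DP composition carries over [2, Sections 5 and 7].

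We take the marginal guarantee to be the PAC Privacy parameter itself. It plays the role of $(\epsilon,\delta)$ in [10], and it is the $\alpha\to\infty$ limit of the prior-weighted $\alpha$-information of [2].

**Problem 1 (Tight mechanism-agnostic accounting).** We are given a prior $\pi$ on $N$ values, an inference criterion $\rho$, and budgets $\delta_1,\dots,\delta_T$. Find the largest success rate $\mathsf{Opt}_\rho$ possible in the following experiment.

1. The user draws one secret $\mathsf x\sim\pi$.
2. In round $t$, having seen the earlier outputs, the adversary selects any mechanism whose output *alone* permits success rate at most $\delta_t$. The user runs it on $\mathsf x$ with fresh randomness.
3. The adversary returns $\hat{\mathsf x}$ and succeeds if $\rho(\hat{\mathsf x},\mathsf x)=1$.

We prove two limits on solutions to Problem 1.

❶ *Exact accounting.* For identification, comparing the optimum with a threshold is PSPACE-complete (Theorem 1). In particular it is #P-hard under Turing reductions, which answers the question of [2] for this measurement. Moreover, a #P oracle does not suffice unless $\mathrm P^{\#\mathrm P}=\mathrm{PSPACE}$.

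❷ *Approximate accounting.* When $\rho$ is part of the input, approximation within a factor $N^{1/4}$ is NP-hard, with or without adaptivity (Theorem 2).

### 1.2 Techniques Overview

The difficulty in ❶ is that an instance has no mechanisms in which to write a formula. It consists of $N$ probabilities and $T$ budgets, and the adversary may use every mechanism that meets them.

We first show that an optimal adversary only needs mechanisms that output a list containing the secret. The state of the attack is then the set of candidates that appeared on every list. We next perturb the uniform prior to $\pi(x)=(1+\varepsilon a_x)/N$. To first order in $\varepsilon$, the adversary avoids failure exactly when it can keep the sum of the $a_x$ over the candidates at zero on *every* branch. This gives a game with alternating quantifiers: there must exist a distribution of lists all of whose outcomes are winning.

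Encoding a quantified formula in this game meets a further obstacle. All candidates must be discarded with equal probability in every round, so we cannot reserve a gadget for a particular round. We therefore make the gadgets interchangeable. Each move carries a time stamp and a copy of the previous reply. A move made out of order has to predict a future reply, and it fails on some branch.

For ❷, a zero-advantage guarantee imposes linear inequalities on the likelihoods of each output. We choose one inequality per edge of a graph. After logarithmically many rounds, the product of the likelihoods can be large only on an independent set.

## 2 Preliminaries

### 2.1 Privacy Definitions

The prior $\pi$ has full support on a set $\mathcal X$ of size $N$. A mechanism $\mathcal M$ has outputs in a standard Borel space, with densities $p(o\mid x)$ with respect to a common measure $\nu$.

**Definition 1 (Posterior success rate [14,2]).** For $\rho:\mathcal X\times\mathcal X\to\{0,1\}$, let
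$$\delta_\rho(\mathcal M)=\int\max_{\hat x}\sum_{x:\,\rho(\hat x,x)=1}\pi(x)\,p(o\mid x)\,\mathrm d\nu(o).$$
The prior success rate $\delta_{o,\rho}$ is its value for a constant mechanism. The subscript $I$ denotes identification, where success means $\hat x=x$.

**Definition 2 (Optimal composition).** Let $\delta_t\in[\delta_{o,\rho},1]$. Then $\mathsf{Opt}_\rho$ is the supremum of the success rate in Problem 1, over all adaptive adversaries and all families $\mathcal M_t(\cdot,\mathsf v)$ with $\delta_\rho(\mathcal M_t(\cdot,\mathsf v))\le\delta_t$ for every query $\mathsf v$. We write $\mathsf{Opt}^{\mathrm{na}}_\rho$ for the supremum when the mechanisms are fixed in advance.

In complexity statements, $\pi$ and $\rho$ are explicit tables, the budgets are listed, and all numbers are rationals written in binary.

### 2.2 Random Subsets

For a finite set $A$ and $z\in[0,1]^A$, let $\mathcal P(A,z)$ be the polytope of distributions of a random $S\subseteq A$ with $\Pr(x\in S)=z_x$ for all $x\in A$. We use two standard facts, the first of which is systematic sampling [9].

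**Lemma 1.** *(a) Some member of $\mathcal P(A,z)$ always has $|S|\in\{\lfloor\sum_x z_x\rfloor,\lceil\sum_x z_x\rceil\}$.*

*(b) A vertex of $\mathcal P(A,z)$ has at most $|A|+1$ positive entries. If every $z_x$ is a multiple of $1/m$ for an integer $m$, each positive entry is at least $1/(m\,(|A|+1)!)$.*

## 3 Tight Accounting for Identification

For $\mu\in\mathcal P(\mathcal X,\pi/\delta)$, define the *list mechanism* $\mathcal L_\mu$ by
$$\Pr(\mathcal L_\mu(x)=S)=\frac{\delta\,\mu(S)}{\pi(x)}\,\mathbf 1\{x\in S\}.$$
These mechanisms play the part that randomized response plays in [7]. The proof uses the level-set decomposition familiar from slice sampling [11].

**Lemma 2 (Lists are the worst case).** *Every $\mathcal L_\mu$ satisfies $\delta_I(\mathcal L_\mu)\le\delta$. Every $\mathcal M$ with $\delta_I(\mathcal M)\le\delta$ is a post-processing of some $\mathcal L_\mu$.*

The budget fixes the marginals of $\mu$, but the adversary chooses the correlations and may do so adaptively.

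**Definition 3 (Survivor process).** A survivor process is a random chain $\mathcal X=A_0\supseteq A_1\supseteq\dots\supseteq A_T$ such that
$$\Pr(x\in A_t\mid A_0,\dots,A_{t-1})=\pi(x)/\delta_t\qquad\text{for all }x\in A_{t-1}.$$

Put $\Delta=\prod_t\delta_t$ and $u(A)=\max_{x\in A}\pi(x)^{1-T}$, with $u(\emptyset)=0$.

**Lemma 3 (Exact composition).** *We have $\mathsf{Opt}_I=\Delta\cdot\max\mathbb E\,u(A_T)$, where the maximum is over survivor processes. Equivalently, $\mathsf{Opt}_I=\Delta V_0(\mathcal X)$, where*
$$V_T=u,\qquad V_{t-1}(A)=\max_{\mu\in\mathcal P(A,\pi/\delta_t)}\mathbb E_{S\sim\mu}V_t(S).\tag{1}$$

**Proposition 1 (Upper complexity bound).** *Given a threshold $\beta$, deciding whether $\mathsf{Opt}_I\ge\beta$ is in PSPACE. For fixed $T$ it is in NP.*

Applied to Lemma 3, the standard correlation-gap argument [1] gives a constant-factor estimate. Thus Theorem 2 below has no counterpart for identification unless P = NP.

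**Proposition 2 (Constant-factor accounting).** *Let $U$ be the maximum of $\sum_x\pi(x)s_x$ over $s\in[0,1]^{\mathcal X}$ with $\sum_x\pi(x)^Ts_x\le\Delta$. Then*
$$(1-1/e)\,U\le\mathsf{Opt}^{\mathrm{na}}_I\le\mathsf{Opt}_I\le U.$$

## 4 Hardness of Tight Adaptive Composition

We now show that the polynomial-space bound is the true complexity of (1).

**Theorem 1 (PSPACE-completeness).** *Given $\pi,\delta_1,\dots,\delta_T$ and $\beta$, deciding whether $\mathsf{Opt}_I\ge\beta$ is PSPACE-complete. Moreover, with $\xi>0$ given in the input, it is PSPACE-hard to distinguish*
$$1-\mathsf{Opt}_I\le\xi\qquad\text{from}\qquad1-\mathsf{Opt}_I\ge2^N\xi,$$
*even when $|N\pi(x)-1|\le2^{-N}$ for every $x$.*

The $\xi$ in our reduction is exponentially small. Like the hardness result of [10], Theorem 1 concerns computation to high precision.

**Corollary 1 (Two mechanisms).** *For $T=2$, deciding whether $\mathsf{Opt}_I\ge\beta$ is NP-complete.*

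### 4.1 From Nearly Uniform Priors to a Peeling Game

**Definition 4 (Peeling game).** An instance consists of integers $(a_x)_{x\in\mathcal X}$ summing to zero and integer sizes $N=m_0>m_1>\dots>m_q\ge2$, with $q\ge1$. Write $a(A)=\sum_{x\in A}a_x$.

- A set $A$ is *winning at time $q$* if $|A|=m_q$ and $a(A)=0$.
- For $t<q$, it is *winning at time $t$* if $|A|=m_t$ and some distribution on its subsets that are winning at time $t+1$ keeps each element of $A$ with probability $m_{t+1}/m_t$.

The instance is *positive* if $\mathcal X$ is winning at time $0$.

Such a distribution satisfies $\mathbb E\,a(S)=(m_{t+1}/m_t)\,a(A)$. By backward induction, every winning set has $a(A)=0$.

Given an instance, set $T=q+1$, $m_T=1$, and
$$M=\max\{1,\max_x|a_x|\},\qquad\kappa=\frac1{N(N+1)!},\qquad\gamma=(\kappa/2)^N.$$
For $0<\eta\le\gamma/(36N^2M)$, define
$$\varepsilon=\frac{\eta}{NM},\qquad\pi(x)=\frac{1+\varepsilon a_x}{N},\qquad\delta_t=\frac{m_{t-1}}{Nm_t}.\tag{2}$$

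**Lemma 4 (First-order gap).** *For the prior and budgets in (2), a positive instance gives $1-\mathsf{Opt}_I\le2N^3\eta^2$. Any other instance gives $1-\mathsf{Opt}_I\ge\gamma\eta/(8N^2M)$.*

### 4.2 From Quantified Formulas to the Peeling Game

Deciding the truth of $\Phi=\exists y_1\forall z_1\cdots\exists y_n\forall z_n\,\varphi(y,z)$, for a Boolean formula $\varphi$, is PSPACE-complete [13]. We build a game with $n$ *cards*, which record the moves, and $n+1$ *checkers*, which can test the record in the last round.

***Cards.*** A *message* is a triple $(s,y,e)\in[n]\times\{0,1\}^2$, whose entries are its *stamp*, *move* and *echo*. Let $\mathcal I$ consist of the $4n$ messages and a symbol $*$. Card $g\in[n]$ consists of the *tokens* $(g,i,b)$ for $i\in\mathcal I$ and $b\in\{0,1\}$.

A *half* of the card contains one token $(g,i,h_i)$ for each $i$. Its *bit* is $h_*$. It *carries* message $i$ if $i$ is the only index with $h_i\ne h_*$. In that case the complementary half carries the same message with the opposite bit.

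***Certificates.*** A set of tokens is a *certificate* if it is one whole card, or if it consists of one half of each card and satisfies the following conditions.

1. The halves carry messages with distinct stamps. Let $y_s,e_s,z_s$ be the move, echo and bit of the half with stamp $s$.
2. We have $e_s=z_{s-1}$ for all $s\ge2$, and $\varphi(y,z)=1$.

Certificates are recognized by a polynomial-size NAND circuit. A gate with inputs $w_1,w_2$ and output $w_3$ is expressed by $w_1+w_2+2w_3-w_4=2$, with an auxiliary bit $w_4$. We can therefore construct an integer system $Cw=d$, in variables $w\in\{0,1\}^J$ with $J$ containing the tokens, such that a token set is a certificate exactly when its indicator extends to a solution.

***Ground set.*** Let $D$ be $|J|$ plus the number of tokens. Choose a polynomially bounded integer $\omega\ge1$ such that
$$k=(4n+1)(\omega+n+1)$$
is even and exceeds $2D$. The set $\mathcal X$ is a disjoint union of the following groups of elements, called *atoms*. The index $r\in[n+1]$ ranges over the checkers.

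| Atom | Number of elements |
|---|---|
| core $c_j$, for each token $j$ | $\omega$ |
| probe $p_{r,j}$, for each token $j$ | $1$ |
| $w_{r,j}$, for $j\in J$ | $1$ |
| $w'_{r,j}$, for $j\in J$ | $2$ if $j$ is a token, otherwise $1$ |
| $f_{r,1}$ | $k/2-D$ |
| $f'_{r,1}$ | $k/2-\lvert J\rvert$ |
| $f_{r,2},f'_{r,2},f_{r,3},f'_{r,3}$ | $k/2$ each |

We identify a token with the union of its core and its probes, so a half has $k$ elements. Checker $r$ has three *blocks*, each also of $k$ elements. Block $\ell$ consists of $f_{r,\ell}$ and $f'_{r,\ell}$, and block $1$ additionally contains all $w_{r,j}$ and $w'_{r,j}$. Hence $N=(5n+3)k$.

***Weights.*** Call a subset of $\mathcal X$ *balanced* if it is a union of atoms whose indicators, denoted by the same letters, satisfy
$$\begin{aligned}
&c_{(g,i,0)}+c_{(g,i,1)}=c_{(g,*,0)}+c_{(g,*,1)}&&\text{for all }g,i,&&\text{(E1)}\\
&f_{r,1}-f'_{r,1}=f_{r,2}-f'_{r,2}=f_{r,3}-f'_{r,3}&&\text{for all }r,&&\text{(E2)}\\
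&w_{r,j}+w'_{r,j}=f_{r,1}+f'_{r,1}&&\text{for all }r\text{ and }j\in J,&&\text{(E3)}\\
&Cw_r=d\,f_{r,1}+(C\mathbf 1-d)\,f'_{r,1}&&\text{for all }r,&&\text{(E4)}\\
&p_{r,j}-c_j=w_{r,j}-f'_{r,1}&&\text{for all }r\text{ and tokens }j.&&\text{(E5)}
\end{aligned}$$
Together with the equalities within atoms, these are homogeneous integer equations $\sum_{x\in S}E_{ix}=0$, and $S=\mathcal X$ satisfies them. As in the usual subset-sum reductions, take $B=1+\max_i\sum_x|E_{ix}|$ and $a_x=\sum_iB^iE_{ix}$. Then $a(S)=0$ exactly when $S$ is balanced. Finally, set
$$q=n+1,\qquad m_t=(5n+3-t)k\quad(0\le t\le n),\qquad m_{n+1}=(4n+3)k/2.$$

**Lemma 5 (Hardness of peeling).** *This instance is constructed in polynomial time, and it is positive if and only if $\Phi$ is true.*

## 5 Inapproximability for General Inference

PAC Privacy allows arbitrary criteria $\rho$. At this generality, even rough accounting is hard, and it remains hard under the strongest possible marginal budgets.

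**Theorem 2 (No approximate accountant).** *Unless P = NP, no polynomial-time algorithm always returns a number between $\mathsf{Opt}_\rho$ and $N^{1/4}\,\mathsf{Opt}_\rho$ when $\rho$ is part of the input. This holds even if $\pi$ is uniform, $T=O(\log N)$, and $\delta_t=\delta_{o,\rho}$ for every $t$. The same holds for $\mathsf{Opt}^{\mathrm{na}}_\rho$.*

Let $G$ be a graph on $[n]$ without isolated vertices, and let $\operatorname{ind}(G)$ be its independence number. Put $T=\lceil\log_2n\rceil$ and $K=3^T$. The secret is uniform on $N=(K+3)n^2$ values: the pairs $(s,i)\in\{0,1,2\}^T\times[n]$, a set $Z$ of $3n$ further values, and dummy values. Fix $Z_0\subset Z$ of size $3$.

A guess names a *target* and succeeds if the secret lies in it. The targets are
$$Z,\qquad\{s\}\times[n],\qquad(Z\setminus Z_0)\cup\{(s,i),(s,j)\},\tag{3}$$
for all strings $s$ and edges $ij$. There are at most $N$ targets, so a surjection from $\mathcal X$ onto them defines $\rho$. The largest target is $Z$, and we set every budget to $\delta_{o,\rho}=3n/N$.

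**Lemma 6 (Composition measures independence).** *For this instance,*
$$\frac KN\operatorname{ind}(G)\le\mathsf{Opt}^{\mathrm{na}}_\rho\le\mathsf{Opt}_\rho\le\frac{5K}N\operatorname{ind}(G).$$

## 6 Additional Related Work

**Optimal Composition.** The closest complexity result is that of Murtagh and Vadhan [10]. Their hardness comes from a growing number of mechanisms. Here the prior is a second source of hardness, as Corollary 1 shows. Dong, Durfee and Rogers [4] show that adaptivity matters for exponential mechanisms and describe the adaptive optimum by a recursion.

**Composition with a Shared Secret.** Kawamoto, Chatzikokolakis and Palamidessi [8, Theorem 3.12] bound the joint success rate of two fixed mechanisms by $\delta_1\delta_2/\min_x\pi(x)$. For identification, the bound $U$ of Proposition 2 is never larger. Maximal leakage is subadditive [6], but it is a worst case over priors. Zhu, Sridhar and Devadas [15] obtain linear composition of mutual information by recalibrating to the posterior. Their method, like Section 4 of [2], uses the history, so our lower bounds do not apply to it.

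**Hardness of Control and Optimization.** Partially observed control is PSPACE-complete [12]. That reduction encodes the formula in transition and observation tables, which are absent from Problem 1. The use of independent sets to prove hardness of maximizing a polynomial under linear constraints, which underlies Lemma 6, appears in [3].

## 7 Conclusion and Future Prospects

For marginal guarantees given as posterior success rates, tight adaptive composition is PSPACE-complete for identification. For general criteria it is NP-hard to approximate within a factor $N^{1/4}$. Both results hold with the whole prior written out, so the obstacle is separate from the cost of black-box simulation.

Three questions remain. We do not know whether identification admits an approximation scheme. We have not determined the complexity of its non-adaptive optimum. Finally, our reductions do not cover marginal guarantees stated in KL-divergence or in $\alpha$-divergence of a fixed order.

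## A Proof of Lemma 1

(a) Place half-open intervals of lengths $z_x$ end to end. Select those that meet a uniformly shifted copy of $\mathbb Z$.

(b) The polytope is defined by nonnegativity and $|A|+1$ equations with $0/1$ coefficients. The positive entries of a vertex solve a nonsingular square subsystem of order at most $|A|+1$. Its determinant has absolute value at most $(|A|+1)!$, so Cramer's rule gives the bound. ∎

## B Proof of Lemma 2

Directly, $\delta_I(\mathcal L_\mu)=\delta(1-\mu(\emptyset))\le\delta$.

Given $\mathcal M$, let $S(o,h)=\{x:\pi(x)p(o\mid x)>h\}$ for $h>0$. For nonempty $S$, let $R_S$ be the set of pairs with $S(o,h)=S$, and let $|R_S|$ be its measure under $\nu\otimes\text{Lebesgue}$. Integrating in $h$ gives
$$\sum_{S\ni x}|R_S|=\pi(x),\qquad\sum_{S\ne\emptyset}|R_S|=\delta_I(\mathcal M)\le\delta.$$
Set $\mu(S)=|R_S|/\delta$ and give the remaining mass to $\emptyset$. Then $\mu\in\mathcal P(\mathcal X,\pi/\delta)$.

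Post-process a list $S$ by drawing $(o,h)$ from the normalized measure on $R_S$. On input $x$, this pair has density $\mathbf 1\{h<\pi(x)p(o\mid x)\}/\pi(x)$. Hence $o$ has density $p(o\mid x)$. ∎

## C Proof of Lemma 3

By Lemma 2, the adversary can request lists and do the post-processing itself. Its coins are independent of the secret, so we may fix them. It then chooses $\mu_t(\cdot\mid S_{<t})\in\mathcal P(\mathcal X,\pi/\delta_t)$, and
$$\Pr(\mathsf x=x,S_1,\dots,S_T)=\Delta\,\pi(x)^{1-T}\,\mathbf 1\Big\{x\in\bigcap_tS_t\Big\}\prod_t\mu_t(S_t\mid S_{<t}).$$
Maximize over $x$ and sum over the lists. The success rate is $\Delta\,\mathbb E\,u(A_T)$, where $S_t\sim\mu_t(\cdot\mid S_{<t})$ and $A_t=S_1\cap\dots\cap S_t$. These sets form a survivor process.

Conversely, any survivor process arises in this way. Extend $A_t$ to $S_t$ by adding each $x\notin A_{t-1}$ independently with probability $\pi(x)/\delta_t$. Backward induction gives (1). ∎

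## D Proof of Proposition 1

Let $\ell$ be the input length, and represent $V_t$ as a table of $2^N$ unreduced fractions. Each maximum in (1) is attained at a vertex, which has at most $N+1$ positive entries of $\operatorname{poly}(\ell)$ bits. The length of a table entry thus grows by at most a factor $\operatorname{poly}(\ell)$ per round, and every table has length $2^{\operatorname{poly}(\ell)}$.

Addition, multiplication and comparison of two integers need space logarithmic in their length. Vertices can be enumerated in polynomial space by trying all supports. With read access to $V_t$, we can therefore output $V_{t-1}$ in polynomial workspace, storing only the best vertex so far and recomputing intermediate bits on demand. Composing these $T$ procedures by the same recomputation uses polynomial space.

For fixed $T$, an optimal process that uses vertices is a tree with at most $(N+1)^T$ leaves. It is a polynomial-size witness whose marginals and value can be checked. ∎

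## E Proof of Proposition 2

Every survivor process has $\Pr(x\in A_T)=g_x:=\pi(x)^T/\Delta$. Break ties in $u$ by a fixed order, and let $g_xs_x$ be the probability that $x$ is the maximizer in $A_T$. Then $s_x\in[0,1]$, $\sum_xg_xs_x\le1$, and $\Delta\mathbb E\,u(A_T)=\sum_x\pi(x)s_x$. Hence $\mathsf{Opt}_I\le U$.

For the lower bound, take every $\mu_t$ to be the product distribution, which is a non-adaptive choice. The events $x\in A_T$ are then independent. Let $s$ attain $U$, and put $X_h=\{x:\pi(x)^{1-T}>h\}$. For $h>0$,
$$\Pr(u(A_T)>h)\ge1-\exp\Big(-\sum_{x\in X_h}g_xs_x\Big)\ge(1-1/e)\sum_{x\in X_h}g_xs_x.$$
Integrate over $h$ and multiply by $\Delta$. ∎

## F Proof of Lemma 4

Write $\theta_x=1+\varepsilon a_x$ and $p_t=m_t/m_{t-1}\le1-1/N$. Since $|\varepsilon a_x|\le\eta/N$, the survival probabilities $\pi(x)/\delta_t=p_t\theta_x$ are at most $1$, so the budgets are admissible. Also $T\le N$, and
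$$1-\eta\le\theta_x^{\,j}\le1+2\eta\qquad(|j|\le N).\tag{4}$$
Let $\mathcal H_t=(A_0,\dots,A_t)$. For $x\in A_t$ and $t'\ge t$,
$$\Pr(x\in A_{t'}\mid\mathcal H_t)=\frac{m_{t'}}{m_t}\,\theta_x^{\,t'-t}.\tag{5}$$
Here $\Delta\pi(x)^{1-T}=\theta_x^{1-T}$, and (5) gives $\mathbb E\sum_{x\in A_T}\theta_x^{1-T}=1$. The failure probability of a survivor process is therefore
$$\mathbb E\Big[\sum_{x\in A_T}\theta_x^{1-T}-\max_{x\in A_T}\theta_x^{1-T}\Big].$$
By (4), it lies between $L/2$ and $2L$, where $L=\mathbb E(|A_T|-1)_+$.

**Positive instances.** Suppose $A_{t-1}$ is winning and $t\le q$. Decompose the required marginals as
$$p_t\theta_x=(1-\eta)\,p_t+\eta\,p_t\Big(1+\frac{a_x}{NM}\Big).$$
With probability $1-\eta$, use the winning distribution. With probability $\eta$, make a *correction* by applying Lemma 1(a) to the marginals $p_t(1+a_x/(NM))$. These lie in $[0,1]$, and they sum to $m_t$ because $a(A_{t-1})=0$. In both cases $|A_t|=m_t$.

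In round $T$, and in all rounds after a correction, apply Lemma 1(a) to the marginals $p_t\theta_x$.

If no correction occurs, then $a(A_q)=0$. The last marginals sum to $1$, so $|A_T|=1$.

A correction occurs with probability at most $N\eta$. Afterwards, whenever $|A_{t-1}|=m_{t-1}$, the expected next size is within $\eta$ of $m_t$. The next size then equals $m_t$ with probability at least $1-\eta$. Thus $\Pr(|A_T|\ne1)\le(N\eta)^2$, and $L\le N^3\eta^2$.

**Other instances.** We show that every survivor process has $L\ge\varepsilon\gamma/(4N)$, which gives the claim. We may assume $L\le\eta$.

*Step 1: The sizes are almost always correct.* Let $Y_t=|A_t|/m_t$. By (4) and (5), $\mathbb E[|A_T|\mid\mathcal H_t]\ge(1-\eta)Y_t$. Moreover $\mathbb EY_t=\frac1N\sum_x\theta_x^t\in[1,2]$, where the lower bound follows from convexity. Jensen's inequality gives
$$\mathbb E(Y_t-1)_+\le\mathbb E\big((1-\eta)Y_t-1\big)_++\eta\,\mathbb EY_t\le L+2\eta\le3\eta.$$
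Since $\mathbb EY_t\ge1$, we get $\mathbb E|Y_t-1|\le6\eta$. Hence
$$\Pr(|A_t|\ne m_t)\le6N\eta.\tag{6}$$

*Step 2: Losing branches have non-negligible mass.* Let $t\le q$, and let $A$ have size $m_{t-1}$ but not be winning at time $t-1$. Every vertex of $\mathcal P(A,p_t\mathbf 1)$ gives positive mass to a set that is not winning at time $t$. By Lemma 1(b), that mass is at least $\kappa$. So every member of the polytope gives mass at least $\kappa$ to non-winning sets.

The actual marginals $p_t\theta_x$ differ from $p_t$ by at most $\eta/N$ each. We can repair them to $p_t$ by randomly inserting or deleting elements, changing the set with probability at most $\eta$. Given any history ending in $A$, the set $A_t$ is therefore non-winning with probability at least $\kappa-\eta\ge\kappa/2$.

Let $\mathsf E_t$ be the event that $A_0,\dots,A_t$ have the correct sizes and none is winning. Then $\Pr(\mathsf E_0)=1$, and by (6),
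$$\Pr(\mathsf E_t)\ge(\kappa/2)\Pr(\mathsf E_{t-1})-6N\eta.$$
Thus $\Pr(\mathsf E_q)\ge\gamma-6N^2\eta$. On $\mathsf E_q$ we have $|a(A_q)|\ge1$.

*Step 3: Imbalance causes failure.* By (5) and $\sum_xa_x=0$,
$$\mathbb E\,a(A_q)=\frac{m_q}N\sum_xa_x(\theta_x^q-1)\ge0.$$
Consequently $\mathbb E\,a(A_q)_+\ge\frac12\mathbb E|a(A_q)|\ge\gamma/2-3N^2\eta$. By (6), outcomes with $|A_q|\ne m_q$ contribute at most $6N^2M\eta$ to this expectation. On all other outcomes,
$$\mathbb E[|A_T|\mid\mathcal H_q]=1+\varepsilon a(A_q)/m_q.$$
A final use of Jensen's inequality gives
$$L\ge\frac\varepsilon N\Big(\frac\gamma2-9N^2M\eta\Big)\ge\frac{\varepsilon\gamma}{4N}.\qquad∎$$

## G Proof of Lemma 5

There are polynomially many elements and equations, so the weights $a_x$ have polynomial length and the construction takes polynomial time.

*Step 1: Balanced sets.* Every block and every half is balanced. Call checker $r$ *open* in a balanced set $S$ if $f_{r,1}\ne f'_{r,1}$.

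If $r$ is not open, (E2) and (E3) show that each of its blocks is contained in $S$ or disjoint from $S$. Also (E5) gives $p_{r,j}=c_j$. By (E1), a balanced set with no open checker is thus a disjoint union of blocks, halves and whole cards. In particular, its size is a multiple of $k$.

If $r$ is open, (E2) puts one atom from each pair $f_{r,\ell},f'_{r,\ell}$ in $S$, so $|S|>k$. There are two cases.

- If $(f_{r,1},f'_{r,1})=(1,0)$, then $Cw_r=d$. By (E5), $w_{r,j}=1$ implies $p_{r,j}=1$ for every token $j$.
- If $(f_{r,1},f'_{r,1})=(0,1)$, then $w'_r=\mathbf 1-w_r$ satisfies $Cw'_r=d$. By (E5), $w'_{r,j}=1$ implies $c_j=1$ for every token $j$.

We have proved two facts.

**(i)** A balanced set of size $k$ is one block or one half.

**(ii)** A balanced set whose size is not a multiple of $k$ meets every token of some certificate.

*Step 2: If $\Phi$ is true, the instance is positive.* In each round $t\le n$, partition the current set into its blocks, its leftover halves, and two halves of each intact card. Remove one part uniformly at random. All parts have size $k$, so the marginals are correct.

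The intact cards are cut as follows. Suppose every earlier round removed a half of a then-intact card, and let $z_1,\dots,z_{t-1}$ be the bits of the halves that were kept. Cut every intact card into the two halves carrying $(t,y_t,z_{t-1})$. Here $z_0=0$, and $y_t$ is prescribed by a winning existential strategy for $\Phi$. After any other history, cut arbitrarily.

After $n$ rounds, either some card is intact, or all $n$ rounds cut an intact card and the kept halves record a winning play. In both cases $A_n$ contains a certificate. Let $w$ extend its indicator to a solution of $Cw=d$.

At most $n$ blocks have been removed, so some checker $r$ is intact. Let $Q_0\subseteq A_n$ consist of

- the atoms $f_{r,1},f_{r,2},f_{r,3}$;
- the atom $w_{r,j}$ if $w_j=1$ and the atom $w'_{r,j}$ otherwise, for each $j\in J$;
- the probe $p_{r,j}$ of each token with $w_j=1$.

This set satisfies (E1)–(E5). The last two items contribute two elements per token and one per other index, for a total of $D$. Hence $|Q_0|=3k/2$.

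At least $2n$ of the other checkers' $3n$ blocks remain. Adding $2n$ of them to $Q_0$ gives a balanced set $Q$ of size $m_{n+1}=|A_n|/2$. Its complement in $A_n$ is also balanced. Keeping one of the two uniformly at random shows that $A_n$ is winning. By backward induction, $\mathcal X$ is winning.

*Step 3: If $\Phi$ is false, the instance is not positive.* Suppose $\mathcal X$ is winning. We construct winning sets $A_0\supset\dots\supset A_n$ such that round $t$ removes a half of card $t$.

Consider a winning distribution at $A_{t-1}$. Each removed set is the difference of two nested balanced sets and has size $k$. By (i), it is a block or a half. Card $t$ is intact, and all its elements have the same positive removal probability. Condition on the removal of a half of card $t$. Every coordinate $h_i$ of the kept half is then uniform on $\{0,1\}$.

If some kept half in the support carries no message, choose it. Otherwise, for every message $i$,
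$$0=\mathbb E[h_i-h_*]=\Pr(\text{message }i,\text{ bit }0)-\Pr(\text{message }i,\text{ bit }1).$$
So some message $(s,y,e)$ occurs with both bits. Choose that message, and choose its bit by the following rule.

- If an earlier message has stamp $s+1$, choose the opposite of the echo of the first such message.
- If the messages so far have stamps $1,\dots,t$ in this order, answer $y$ by a winning universal strategy for $\Phi$.
- Otherwise choose either bit.

The set $A_n$ contains exactly one half of each card, and these halves do not form a certificate. This is clear if a half carries no message or a stamp repeats. If the stamps appeared in increasing order, the universal strategy makes $\varphi$ false. In the remaining case some stamp $s+1$ appeared before $s$, and then $e_{s+1}\ne z_s$.

Thus $A_n$ contains no certificate. Since $A_n$ is winning, it has a balanced subset of size $m_{n+1}$, which is not a multiple of $k$. Every token that meets $A_n$ is contained in it, so (ii) gives a certificate in $A_n$. This is a contradiction. ∎

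## H Proof of Theorem 1 and Corollary 1

Membership is Proposition 1. For hardness, apply Lemma 4 to the instance of Lemma 5 with
$$\eta=\frac{2^{-N}\gamma}{36N^5M},\qquad\xi=2N^3\eta^2.$$
All numbers have polynomial length, and $|N\pi(x)-1|\le2^{-N}$. A true formula gives $1-\mathsf{Opt}_I\le\xi$. A false formula gives
$$1-\mathsf{Opt}_I\ge\frac{\gamma\eta}{8N^2M}=\frac{36}{16}\,2^N\xi.$$
Taking $\beta=1-\xi$ proves Theorem 1.

For Corollary 1, we use the NP-completeness of partitioning integers $b_1,\dots,b_N$, with $N\ge4$ even, into two sets of equal size and equal sum [5, SP12]. Put $a_x=Nb_x-\sum_yb_y$, $q=1$ and $m_1=N/2$. This peeling instance is positive exactly when such a partition exists. The same choices of $\eta$ and $\beta$ complete the reduction, with $T=2$. ∎

## I Proof of Lemma 6

*Lower bound.* Fix a maximum independent set $H$. Mechanism $t$ outputs a digit in $\{0,1,2\}$. On $(s,i)$ it outputs $s_t$ if $i\in H$, and one of the other two digits uniformly if $i\notin H$. On every other secret it outputs a uniform digit.

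Fix an output $o$ and sum $p(o\mid x)$ over each target in (3). The target $Z$ gives $n$, and $\{s\}\times[n]$ gives at most $n$. An edge target gives $n-1+p(o\mid s,i)+p(o\mid s,j)$. If $o=s_t$, at most one of the last two terms is nonzero. If $o\ne s_t$, each is at most $1/2$. Hence $Z$ is always optimal, and the mechanism has success rate $3n/N$.

After $T$ rounds, guess $\{(o_1,\dots,o_T)\}\times[n]$. This succeeds on all $K|H|$ secrets $(s,i)$ with $i\in H$.

*Upper bound.* Always guessing $Z$ already achieves $3n/N$. For any mechanism within budget, $Z$ must therefore be optimal at almost every output. Define the probability density $W(o)=\frac13\sum_{x\in Z_0}p(o\mid x)$. Comparing $Z$ with an edge target gives
$$p(o\mid s,i)+p(o\mid s,j)\le3W(o)\qquad\text{for every edge }ij.$$
Since no vertex is isolated, we can write $p(o\mid s,i)=3W(o)\lambda(s,i)$. Here $\lambda$ depends on $o$, takes values in $[0,1]$, and satisfies $\lambda(s,i)\lambda(s,j)\le1/4$ on edges.

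Fix the adversary's coins. Along a transcript, let $W_t$ and $\lambda_t$ be these quantities in round $t$, and put $\Lambda=\prod_t\lambda_t$. On every edge, $\Lambda(s,i)\Lambda(s,j)\le4^{-T}$. For each $s$, the vertices with $\Lambda(s,i)>2^{-T}$ thus form an independent set, and
$$\sum_i\Lambda(s,i)\le\operatorname{ind}(G)+n2^{-T}\le\operatorname{ind}(G)+1.$$
The likelihood of the transcript under $(s,i)$ is $K\Lambda(s,i)\prod_tW_t$. The product $\prod_tW_t$ integrates to $1$, even when the mechanisms are chosen adaptively.

Outside $Z$, every target lies within a single set $\{s\}\times[n]$. The success rate is therefore at most
$$\frac{3n+K(\operatorname{ind}(G)+1)}N\le\frac{5K}N\operatorname{ind}(G),$$
because $K\ge n$ and $\operatorname{ind}(G)\ge1$. ∎

## J Proof of Theorem 2

For every constant $c>0$, approximating the independence number of an $n$-vertex graph within a factor $n^{1-c}$ is NP-hard [16]. We may exclude isolated vertices by adding one vertex adjacent to all others.

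The instance of Section 5 has $N=O(n^{2+\log_23})$, so it is constructed in polynomial time and $N^{1/4}=O(n^{0.9})$. By Lemma 6, an algorithm as in the theorem, for either $\mathsf{Opt}_\rho$ or $\mathsf{Opt}^{\mathrm{na}}_\rho$, approximates $\operatorname{ind}(G)$ within a factor $O(n^{0.9})$. This implies P = NP. ∎
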